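\documentclass[10pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper, total={32pc, 52pc}]{geometry}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\rd}{\mathrm{d}}
\newcommand{\rD}{\mathrm{D}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\dv}{div}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
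\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\title{Certainty equivalence and the price of learning\\
in adaptive control with small noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We study Bayesian adaptive control of a scalar diffusion on a finite horizon.
The control is scalar, the drift is affine in a hidden parameter
$\lambda\in\R^m$, the noise level $\eps$ is small, and the noise-free problem
with known parameter has a regular interior optimum. We show that the regret of
the certainty equivalent control can stay bounded away from zero as
$\eps\to0$, even if the optimal trajectory identifies $\lambda$ in arbitrarily
short time. Under explicit nondegeneracy conditions, this happens for every
smooth prior if $m=2$, and for all sufficiently concentrated priors of a given
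smooth shape if $m\geq2$. The second result extends to smooth feedbacks of
finitely many conditional moments. Under rank conditions at the initial point,
we also find the exact order of the optimal regret. It is
$\eps^2\log(1/\eps)$, $\eps^{(4q+2)/(4q+1)}$, $\eps$, or $\eps^{2/(2r+1)}$,
where $q$ and $r$ count the derivatives needed to identify $\lambda$. For a
linear-quadratic robot with unknown positive motor efficacy and mean wind and a
smooth prior, the optimal regret is of order $\eps^{6/5}$ or $\eps^{10/9}$,
depending on the starting point, while the regret of certainty equivalence does
not tend to zero.
\end{abstract}

\section{Introduction}

A controller who does not know the dynamics of a system learns about them from
the response to its own actions. Since Feldbaum \cite{Fel} and Bar-Shalom and
Tse \cite{BT}, this has been called the \emph{dual effect} of the control. The
usual practical answer is to ignore it, and to insert the current estimate into
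the feedback that is optimal for a known parameter. This is the \emph{certainty
equivalent} (CE) control. Two basic questions are how much the best controller
loses by having to learn, and how much more is lost by certainty equivalence.

Cohen, Knochenhauer and Merkel \cite{CKM} formulate the Bayesian problem for a
diffusion with separable drift uncertainty on a finite horizon and characterize
its value as a viscosity solution. They also observe numerically that the
optimal control improves on the CE control. In this paper, we answer both
questions for nondegenerate problems of this type with small additive noise.
With two or more unknown parameters, the learning effect can be as large as
possible: the optimal regret vanishes like a power of the noise level, and the
regret of the CE control does not vanish at all.

\subsection{Problem description}

The scalar state satisfies
\[
  \rd Y_t=\bigl(b_0(t,Y_t,u_t)+\lambda\cdot b(t,Y_t,u_t)\bigr)\rd t
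  +\eps\,\rd W_t,\qquad Y_0=y_0,
\]
where $\lambda\in\R^m$ is hidden and the scalar control $u$ is adapted to $Y$.
There is a single run on a fixed interval $[0,T]$. The \emph{regret} of $u$ is
its expected cost minus the optimal expected cost of a controller who knows
$\lambda$. We assume that the data are smooth and that the noise-free problem
with known parameter $\ell$ has a smooth interior optimal control
$\bar u(t,\ell)$, around which the cost grows quadratically. We write
$\beta(t,\ell)$ for the value of $b$ along the corresponding trajectory.

If the time derivatives of $\beta$ at $t=0$ span $\R^m$, then acting optimally
reveals $\lambda$ immediately in the absence of noise. One would expect the CE
control to be nearly optimal for small $\eps$ in this case. Our first main
result, Theorem~\ref{th:CE}, shows that \emph{this expectation is false}. The
regret of the CE control is bounded away from zero as $\eps\to0$ in two
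settings:
\begin{itemize}
\item $m=2$, two explicit determinants do not vanish, and the prior has any
smooth, compactly supported density;
\item $m\geq2$ and $\lambda=\ell_0+\delta\theta$, where $\theta$ has a smooth,
compactly supported density, $\beta(0,\ell_0)\neq0$, an explicit conditional
covariance does not vanish, and $\delta$ is sufficiently small.
\end{itemize}
In the second setting, the same holds for smooth feedbacks of finitely many
conditional moments that do not depend on $\eps$ and are correct under
certainty. This includes ``cautious'' controls which use the conditional
variance. Continuous updating is essential here. For concentrated priors and
under the spanning condition above, the CE control with an estimate that is
updated \emph{only once} has vanishing regret (Proposition~\ref{prop:once}).

A Gaussian example, which lies outside our standing assumptions, shows the
mechanism. Let $\lambda$ be standard normal in $\R^2$, $b_0=0$ and $b=(1,u)$,
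with running cost $(u-t-\lambda_2)^2$. The informed control $t+\lambda_2$
identifies both parameters. The CE control is $u_t=t+\E[\lambda_2|\cY_t]$, where
$\cY$ is the observation filtration. Let $\Sigma$ be the conditional covariance
matrix, $z:=(\Sigma b)_2$, and $V$ the innovations process. The Kalman filter
gives
\[
  \rd u=\rd t+\eps^{-1}z\,\rd V,\qquad
  \rd z=\Sigma_{22}\,\rd u-\eps^{-2}(b\cdot\Sigma b)\,z\,\rd t,\qquad z_0=0.
\]
This is a linear equation for $z$ with positive forcing, so $z\geq0$. Since
$z_t/\Sigma_{22}=u_t-(\eps^2+t)^{-1}\int_0^tu_s\rd s$, it follows that
$u_t\geq0$ for all $t$ and all $\eps$, however negative $\lambda_2$ is. The
estimate moves so as to cancel the motion of the target that would have revealed
the error. In general no such barrier is available, and we replace it by a
Lyapunov estimate which is uniform in $\eps$.

Our second main result, Theorem~\ref{th:rates}, gives \emph{the exact order of
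the optimal regret}. It assumes that the prior dominates a multiple of Lebesgue
measure on some ball, and that on this ball a direction which is identified last
affects the initial optimal action. Suppose that varying the action at the
initial point identifies $\lambda$, and that $q$ time derivatives of $\beta$ are
needed to span $\R^m$, uniformly in the parameter. Then the order is
\[
  \eps^2\log(1/\eps)\quad(q=0),\qquad\eps^{(4q+2)/(4q+1)}\quad(q\geq1),
\]
and it is $\eps$ if the optimal trajectory never identifies that direction. If
instead $b$ is time-homogeneous, the optimal initial velocity is nonzero, and
$r\geq1$ derivatives in $y$ are needed even when all actions are used, the order
is $\eps^{2/(2r+1)}$. Each order is attained by an explicit control with
$O(\log(1/\eps))$ updates which is admissible in the strong formulation. We do
not identify the leading constants.

\subsection{Related literature}

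The model, the strong formulation and the finite-dimensional form of the filter
are those of \cite{CKM}. A non-separable problem is treated in \cite{CKW}. These
papers characterize the value function, but they do not estimate its distance to
the informed value or to the CE cost. In the explicitly solved problem of
\cite{BKR}, a CE law is optimal among wide-sense controls. Cautious and probing
controls for an integrator with unknown gain are compared in \cite{AH}. More
recently, \cite{WJH} gives a criterion for optimality of CE in one Bellman step,
and \cite{MZ} proves performance gaps for CE when the observations depend on the
action.

That CE can fail to learn over an infinite horizon is classical. For iterated
least squares with a constant target, this is due to Lai and Robbins \cite{LR}.
Keskin and Zeevi \cite{KZ18} study the phenomenon for general response models,
including ones with changing parameters. Keller and Rady \cite{KR} show, for a
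hidden two-state chain in continuous time, that beliefs can be trapped by a
confounding action. These works are the closest predecessors of
Theorem~\ref{th:CE}, and the first part of the proof of
Proposition~\ref{prop:entry} is a continuous-time analogue of the Lai--Robbins
phenomenon. In \cite{LR} the optimal action itself does not identify the
parameter, and in \cite{KR} an uninformative action is built into the model. Our
result requires neither feature. When optimal behavior is sufficiently exciting,
greedy methods are known to succeed in several episodic and contextual problems
\cite{BGHZ,BBK,dBZ}. Theorem~\ref{th:CE} shows that this principle does not
carry over to continuous updating within one run.

Orders of regret have mostly been studied for many episodes or long horizons;
see \cite{STZ}, the local minimax analysis in \cite{Jia}, and the classification
for stationary linear-quadratic-Gaussian families in \cite{Liu}. Our orders
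$\eps^2\log(1/\eps)$ and $\eps$ correspond to the familiar logarithmic and
square-root regimes. The other orders come from an initial time layer of a
single nonstationary trajectory. Our lower bounds use the van Trees inequality
\cite{GL} along a poorly identified direction, an idea taken from \cite{KZ14}.

Section~\ref{sec:problem} states the problem and reduces the regret to a
tracking error. Section~\ref{sec:filter} passes to the time scale of the filter.
Theorem~\ref{th:CE} is proved in Section~\ref{sec:CE} and
Theorem~\ref{th:rates} in Section~\ref{sec:rates}. In Section~\ref{sec:robot},
both are applied to variants of the robot of \cite{CKM}.
Appendix~\ref{sec:app} contains a perturbation argument and the It\^o
computations.

\subsection*{Notation}

Smooth means $C^\infty$. The letter $C$ denotes finite positive constants which
may change from line to line and never depend on $\eps$. We write $x=O(y)$ for
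$|x|\leq Cy$, and $x\asymp y$ for $y/C\leq x\leq Cy$. Arguments of multilinear
forms are put in square brackets, $\cN(x,P)$ is the Gaussian law with mean $x$
and covariance $P$, and $\|\cdot\|_p$ is the norm of $L^p(\P)$.

\section{The control problem}\label{sec:problem}

Let $\cU$ be a compact interval and let $\Theta\subset\R^m$ be compact and
convex with nonempty interior. The parameter $\lambda$ has a law $\mu$ on
$\Theta$ and is independent of the scalar Brownian motion $W$. Put
$f(t,y,u,\ell):=b_0(t,y,u)+\ell\cdot b(t,y,u)$. For $\eps\in(0,1)$, the state
and the cost are
\[
  \rd Y_t=f(t,Y_t,u_t,\lambda)\rd t+\eps\,\rd W_t,\qquad
  \cJ^\eps(u):=\E\Bigl[\int_0^Tk(t,Y_t,u_t,\lambda)\rd t+g(Y_T,\lambda)\Bigr],
\]
with $Y_0=y_0$. The term $b_0$ accounts for known components of the parameter.

\begin{assumption}\label{as:data}
The functions $b_0$ and $b$ are smooth and bounded, with bounded derivatives of
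each order. The functions $k$ and $g$ are smooth, and they and their derivatives
grow at most polynomially in $y$.
\end{assumption}

As in \cite{CKM}, $\cA^{pre}$ is the set of $\cU$-valued processes that are
progressive for the completed filtration of $(\lambda,W)$. The set $\cA$ of
\emph{admissible} controls consists of those $u\in\cA^{pre}$ that are also
progressive for the completed filtration $\cY$ of their own state. The regret
and the optimal regret are
\[
  \cR^\eps(u):=\cJ^\eps(u)-\inf_{\cA^{pre}}\cJ^\eps,\qquad
  \cR^\eps_*:=\inf_{u\in\cA}\cR^\eps(u).
\]
Let $J_\ell(u)$ be the cost of a measurable $u:[0,T]\to\cU$ when $\eps=0$ and
$\lambda=\ell$.

\begin{assumption}\label{as:informed}
There is a smooth function $\bar u$ on $[0,T]\times\Theta$, with values in the
interior of $\cU$, such that for all $\ell\in\Theta$ and all measurable
$u:[0,T]\to\cU$,
\[
  J_\ell(u)-J_\ell(\bar u(\cdot,\ell))
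  \geq\frac1C\int_0^T|u_t-\bar u(t,\ell)|^2\rd t.
\]
\end{assumption}

Both assumptions are in force throughout. The second one holds, for instance,
for linear dynamics and convex quadratic costs with a positive control weight,
if $\cU$ is large enough. Let $\bar y(\cdot,\ell)$ be the noise-free optimal
trajectory, and define
\begin{align*}
  \beta(t,\ell)&:=b(t,\bar y(t,\ell),\bar u(t,\ell)), &
  \beta_0(\ell)&:=\beta(0,\ell),\\
  \beta_u(\ell)&:=\partial_ub(0,y_0,\bar u(0,\ell)), &
  \gamma(\ell)&:=\rD_\ell\bar u(0,\ell).
\end{align*}
Thus $\beta_0$ is the direction of the parameter that is observed first,
$\beta_u$ is the direction revealed by varying the action, and $\gamma$ is the
direction that matters for the decision.

Up to an error of order $\eps^2$, the regret is comparable to the tracking error
\[
  \cT(u):=\E\int_0^T|u_t-\bar u(t,\lambda)|^2\rd t.
\]
The proof of this fact is in Appendix~\ref{app:tracking}.

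\begin{lemma}\label{lem:tracking}
For all $u\in\cA^{pre}$, and with $C$ independent of $u$ and $\mu$,
\[
  \cT(u)/C-C\eps^2\leq\cR^\eps(u)\leq C\,\cT(u)+C\eps^2.
\]
\end{lemma}

For $u\in\cA$, define the likelihood
\[
  L_t(\ell):=\exp\Bigl(\frac1{\eps^2}\int_0^tf(s,Y_s,u_s,\ell)\rd Y_s
  -\frac1{2\eps^2}\int_0^tf(s,Y_s,u_s,\ell)^2\rd s\Bigr).
\]
Under $\rd\Q:=L_T(\lambda)^{-1}\rd\P$, the process $(Y-y_0)/\eps$ is a Brownian
motion independent of $\lambda$, by Girsanov's theorem. Hence the conditional
law of $\lambda$ given $\cY_t$ under $\P$ is proportional to
$L_t(\ell)\mu(\rd\ell)$; compare \cite[Section 3]{CKM}. We write
$\hat\lambda_t:=\E[\lambda|\cY_t]$.

\begin{definition}\label{def:feedback}
A moment feedback is a control of the form
\[
  u_t=\Phi\bigl(t,Y_t,\E[\psi(\lambda)|\cY_t]\bigr),
\]
where $\psi$ and $\Phi$ do not depend on $\eps$ or $\mu$, the map
$\psi:\R^m\to\R^d$ is smooth, the map $\Phi$ is $\cU$-valued, Lipschitz, and
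smooth near $\{(0,y_0)\}\times\psi(\Theta)$, and
$\Phi(0,y_0,\psi(\ell))=\bar u(0,\ell)$ on $\Theta$. It is a CE control if
$\psi(\ell)=\ell$ and $\Phi(t,\bar y(t,\ell),\ell)=\bar u(t,\ell)$ on
$[0,T]\times\Theta$.
\end{definition}

Moment feedbacks are admissible. Since $\Theta$ is compact, Bayes' formula for
$\E[\psi(\lambda)|\cY_t]$ is a Lipschitz function of
$\int_0^tb\,(\rd Y-b_0\rd s)$ and $\int_0^tbb^\intercal\rd s$. Together with
$Y$, these statistics solve a Lipschitz SDE driven by $W$. They also solve a
Lipschitz SDE driven by $Y$, so they are $\cY$-adapted.

\section{Transformation to the time scale of the filter}\label{sec:filter}

In this section and the next, $u$ is a moment feedback and we are in one of the
following two settings.
\begin{itemize}
\item[(A)] We have $m=2$, and $u$ is a CE control. The determinants
$\det(\beta_0,\beta_u)$ and $\det(\beta_0,\gamma)$ have no zero on $\Theta$. The
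prior has a density $\nu\in C_c^\infty(\R^2)$ supported in $\Theta$.
\item[(B)] We have $m\geq2$ and $\lambda=\ell_0+\delta\theta$, where $\ell_0$ is
an interior point of $\Theta$, $\theta$ has a fixed density
$\nu\in C_c^\infty(\R^m)$, and $\delta>0$ is small. With
$\beta_0,\beta_u,\gamma$ evaluated at $\ell_0$, we have $\beta_0\neq0$, and
\[
  a_*:=\Cov(\gamma\cdot\theta,\ \beta_u\cdot\theta\mid\beta_0\cdot\theta)
\]
is not almost surely zero.
\end{itemize}
In setting (A) we put $\ell_0:=0$, $\delta:=1$ and $\theta:=\lambda$.

\begin{remark}
Both conditions say that a dual effect is present: once the initial drift is
known, varying the action gives further information on the optimal action. If
$\nu$ is radial, the condition on $a_*$ means that the projections of $\gamma$
and $\beta_u$ onto $\beta_0^\perp$ have nonzero inner product. Nothing is
assumed about the time derivatives of $\beta$.
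\end{remark}

We introduce the small parameter $\omega$ and the fast time $s$ by
\[
  \omega:=\eps^2/\delta^5\leq1,\qquad t=\omega\delta s.
\]
The phrase \emph{for small parameters} means for all sufficiently small $\omega$
in setting (A), and for all sufficiently small $\omega$ and $\delta$ in setting
(B). Constants do not depend on $\omega$ or $\delta$. Define
\[
  c_s:=\frac{b(t,Y_t,u_t)}{\delta},\qquad
  \xi_s:=\frac{(t,Y_t-y_0)}{\delta},\qquad
  \tilde W_s:=\frac{W_t}{\sqrt{\omega\delta}}.
\]
Then $\rd Y=\omega\delta f(t,Y,u,\ell_0)\rd s+\omega\delta^3\rd Z$, where
$\rd Z=\theta\cdot c\,\rd s+\rd\tilde W$. The conditional law $\pi_s$ of
$\theta$ has a density proportional to
\[
  \exp\bigl(x\cdot\Upsilon_s-\tfrac12x\cdot\Gamma_sx\bigr)\nu(x),\qquad
  \Upsilon_s:=\int_0^sc\,\rd Z,\quad\Gamma_s:=\int_0^scc^\intercal\rd s'.
\]
The innovations process $\rd V=\rd Z-\pi(\theta)\cdot c\,\rd s$ is a Brownian
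motion, and $\rd\pi(F)=\Cov_\pi(F,c\cdot\theta)\rd V$ for bounded $F$. For an
It\^o process $X$ we use the notation
\[
  \rd X=\cL X\,\rd s+\cD X\,\rd V.
\]
For example, $\cL\xi$ and $\cD\xi$ are $O(\omega)$. The control is
\[
  u=\Phi(t,Y,\psi(\ell_0)+\delta M),\qquad M:=\pi(\psi_\delta),\qquad
  \psi_\delta(x):=\frac{\psi(\ell_0+\delta x)-\psi(\ell_0)}{\delta}.
\]
The function $\psi_\delta$ and its derivatives are bounded on the support of
$\nu$, uniformly in $\delta$. Fix $\rho_0\in(0,1\wedge T)$ so small that, as
long as $|\xi|\leq\rho_0$, the function $\Phi$ is evaluated in a compact set
near which it is smooth and on which the resulting $|b|$ is bounded away from
zero.

\subsection{Gaussian bounds for the conditional distribution}

Let $\varphi$ be the standard normal density on $\R^m$, and put
$\Lambda:=\nu/\varphi$ and $P:=(I+\Gamma)^{-1}$. Then
\begin{equation}\label{eq:gauss}
  \pi=\frac{\Lambda}{Q}\,\cN(P\Upsilon,P),\qquad
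  Q:=\int\Lambda\,\rd\cN(P\Upsilon,P).
\end{equation}
The process $1/Q$ is the likelihood ratio of the observations under the prior
$\varphi$ with respect to the prior $\nu$. As in the method of mixtures
\cite{Rob}, it is a positive $\P$-martingale starting at one. Therefore
\begin{equation}\label{eq:ville}
  \P(\inf\nolimits_sQ_s\leq1/K)\leq1/K\qquad\text{for }K>1.
\end{equation}
Let $\tau_K$ be the first time at which $Q\leq1/K$ or $|\xi|\geq\rho_0$. From
now on, constants may depend on $K$.

We denote by $\Sigma$ and $\Sigma^{(3)}$ the second and third cumulant tensors
of $\pi$, and by $M^{(j)}[x_1,\dots,x_j]$ the joint cumulant under $\pi$ of
$\psi_\delta(\theta),x_1\cdot\theta,\dots,x_j\cdot\theta$.

\begin{lemma}\label{lem:cumulants}
Up to time $\tau_K$, for $j=1,2,3$ and all vectors $x,x_1,x_2,x_3$,
\begin{align*}
  M^{(j)}[x_1,\dots,x_j]&=O(|Px_1|\cdots|Px_j|),\\
  \Sigma^{(3)}[x_1,x_2,x_3]&=O(|Px_1||Px_2||Px_3|),\\
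  \Sigma[x_1,x_2]&=x_1\cdot Px_2+O(|Px_1||Px_2|),
\end{align*}
and $\Sigma[x,x]\geq x\cdot Px/C$.
\end{lemma}

\begin{proof}
For fixed $\Gamma$, the tensor $M^{(j)}$ is the $j$-th derivative of $M$ in
$\Upsilon$. Likewise, $\Sigma$ and $\Sigma^{(3)}$ are the second and third
derivatives of $\frac12\Upsilon\cdot P\Upsilon+\log Q$. By \eqref{eq:gauss}, $Q$
and $QM$ are the convolutions of $\Lambda$ and $\Lambda\psi_\delta$ with
$\cN(0,P)$, evaluated at $P\Upsilon$. These convolutions have bounded
derivatives, uniformly in $P$, and $Q\geq1/K$. The chain rule gives the three
displayed bounds. The last bound holds because the density of $x\cdot\theta$
under $\pi$ is at most $C(x\cdot Px)^{-1/2}$.
\end{proof}

\subsection{Connection of the control and the conditional covariances}

Let $\Phi'$ and $\Phi''$ be the derivatives of $\Phi$ in its last argument, and
let $b_u:=\partial_ub$, all evaluated along the controlled process. Define a
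vector $v$ and a symmetric bilinear form $H$ by
\[
  v\cdot x:=\Phi'M^{(1)}[x],\qquad
  H[x,x]:=\Phi'M^{(2)}[x,x]+\delta\Phi''\bigl[M^{(1)}[x],M^{(1)}[x]\bigr].
\]
The central quantities are
\[
  z:=v\cdot c,\qquad a:=v\cdot b_u,\qquad e:=H[c,c].
\]
Up to $O(\omega)$, $z$ is the volatility of $u/\delta$, so $z^2$ is the rate at
which the controller learns about its own action. The covariance $a$ measures
how $z$ responds to a change of the action. While $|\xi|\leq\rho_0$, we have
$|a|\leq\bar a$ for a constant $\bar a$ that does not depend on $K$. Finally,
set
\[
  \sigma^2:=c\cdot Pc,\qquad h:=|Pc|,\qquad\eta:=\tr P,\qquad
  R:=h|z|+\delta h^2+\omega.
\]
Since $P\leq I$ and $\dot P=-Pcc^\intercal P$, we have
\begin{equation}\label{eq:clock}
  h\leq\sigma,\qquad\dot\eta=-h^2,\qquad\int h^2\,\rd s\leq m.
\end{equation}
The following estimates are derived in Appendix~\ref{app:ito}.

\begin{lemma}\label{lem:ito}
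Up to time $\tau_K$, and in setting (B) whenever $\sigma\leq1$, we have
$z=O(h)$, $e=O(h^2)$, $a=O(\eta)$, and
\begin{align*}
  \cD z&=az+e+O((h+\eta)\omega), & \cL z&=-\sigma^2z+O((h+\eta)R),\\
  \cD a&=O(h+\omega), & \cL a&=O(R),\\
  \cD e&=O(h^3+h|z|+\omega), & \cL e&=O(\sigma^2h^2+R),\\
  \cD(h^2)&=O(\eta h(h+\omega)), &
  \cL(h^2)&=-2\sigma^2h^2+O\bigl(\eta(h+\eta)(h^2+\omega)\bigr).
\end{align*}
\end{lemma}

The leading part of the first line is $\rd z=az\,\rd V$. If $a$ stays away from
zero, this multiplicative noise drives $z$ to zero. We have to show that the
remaining terms do not undo this during a fast time of order $1/\omega$.

\section{Failure of certainty equivalence}\label{sec:CE}

The proof has three parts. We show that
\begin{itemize}
\item after an initial layer, $\sigma$ is small and $a$ is not, with positive
probability;
\item with positive probability, this situation persists for a real time that
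does not depend on $\eps$;
\item while it persists, the controller does not know the optimal action.
\end{itemize}
We twice regularize an absolute value. If $N=(\zeta^2+w^2)^{1/2}$ with $w>0$,
It\^o's formula gives
\begin{equation}\label{eq:norm}
  \cD N=\frac{\zeta\cD\zeta+w\cD w}{N},\qquad
  \cL N=\frac{\zeta\cL\zeta+w\cL w}{N}+\frac{(w\cD\zeta-\zeta\cD w)^2}{2N^3}.
\end{equation}

\subsection{The initial layer}

In setting (A), put $n:=\tr P^{-1}$ and $\kappa:=\dot n/n=|c|^2/n$. Up to
$\tau_K$ we have $n\asymp1+s$. Let $x_1,x_2$ be orthonormal eigenvectors of $P$,
where $x_1$ belongs to the larger eigenvalue. The smaller eigenvalue is at most
$2/n$, and the Cayley--Hamilton theorem reads $P^2=\eta P-(\eta/n)I$. Hence
\begin{equation}\label{eq:plane}
  |Px_2|\leq2/n,\qquad h\leq\eta|x_1\cdot c|+C/n,\qquad
  \sigma^2=\kappa+h^2/\eta.
\end{equation}

\begin{proposition}\label{prop:entry}
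There are $\alpha,p_0>0$ with the following property. For every
$\rho\in(0,\rho_0)$ there is $s_0\geq\rho^{-2}$ such that, for small parameters,
the event
\[
  \Omega_0:=\Bigl\{|a_{s_0}|>2\alpha,\ \sigma_{s_0}<\rho,\
  \sup_{s\leq s_0}|\xi_s|<\rho\Bigr\}
\]
has probability at least $p_0$.
\end{proposition}

\begin{proof}[Proof in setting (A)]
The process $(\xi,\Upsilon,\Gamma)$ solves a Lipschitz SDE driven by $V$. As
$\omega\to0$, it converges in law, locally uniformly in $s$, to the solution
with $\omega=0$. In this limit $\xi\equiv0$, $c=\beta_0(M)$, $b_u=\beta_u(M)$
and $\Phi'=\gamma(M)$, and everything in Section~\ref{sec:filter} holds for
$s\in[0,\infty)$. The conditions defining $\Omega_0$ are open. It therefore
suffices to prove that, for $\omega=0$,
\begin{equation}\label{eq:frozen}
  \liminf_{s\to\infty}|a_s|>0\quad\text{and}\quad\sigma_s\to0
  \qquad\text{almost surely}.
\end{equation}
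By \eqref{eq:ville}, we may argue on $\{\tau_K=\infty\}$.

\emph{Step 1}: The bounded martingale $M$ converges, so $c\to c_\infty\neq0$ and
$\Gamma_s/s\to c_\infty c_\infty^\intercal$. Thus $x_1\cdot c\to0$ and
$n\eta\to\infty$. By \eqref{eq:plane}, $\chi:=h/\eta\to0$ and $\sigma\to0$.
Lemma~\ref{lem:cumulants} gives
\[
  v=\Sigma[x_1,x_1]\,(\gamma(M)\cdot x_1)\,x_1+O(1/n),\qquad
  \Sigma[x_1,x_1]\geq\eta/C.
\]
By the determinant conditions, $|\gamma(M)\cdot x_1|$ and $|b_u\cdot x_1|$ are
eventually at least $1/C$. Hence, for all sufficiently large $s$,
\begin{equation}\label{eq:eventually}
  |a|\geq\eta/C,\qquad h\leq C(|z|+1/n).
\end{equation}
It remains to show that $\eta$ does not tend to zero.

\emph{Step 2}: Let $\zeta:=z/\eta$ and $w:=\chi^2>0$. Note that $h\leq C\eta$.
Lemma~\ref{lem:ito}, \eqref{eq:clock} and \eqref{eq:plane} yield
\begin{align*}
  \cD\zeta&=a\zeta+O(\eta w), & \cL\zeta&=-\kappa\zeta+O(h^2),\\
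  \cD w&=O(\eta w), & \cL w&=-2\kappa w+O(h^2).
\end{align*}
Since $\eta^2w=h^2$, the process $N$ in \eqref{eq:norm} satisfies
\[
  \cD N=aN+O(\chi h),\qquad\cL N\leq-\kappa N+Ch^2,\qquad N\leq C\chi\to0.
\]
Using $|z|\leq\eta N$ and \eqref{eq:eventually}, we get
$h\leq C(|\cD N|+\chi h+1/n)$ eventually, and the term $\chi h$ can be absorbed.
So there is a constant $C_1$ such that eventually
\[
  \cL N\leq-\kappa N+C_1\bigl((\cD N)^2+n^{-2}\bigr).
\]
Put $S:=N-C_1N^2$. Once also $N\leq1/(8C_1)$, we have $S\geq N/2$ and
$\cL S\leq-\frac34\kappa S+C_1n^{-2}$, that is,
\[
  \cL(n^{3/4}S)\leq C_1n^{-5/4}.
\]
The right-hand side is integrable. On the event under consideration, the
continuous local martingale part of $n^{3/4}S$ is therefore bounded from below,
and so it converges. Thus $n^{3/4}\zeta$ is bounded.

\emph{Step 3}: Let $\iota:=1/\eta$. By \eqref{eq:eventually} and Step 2, there
is a finite random variable $C'$ such that eventually
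\[
  \dot\iota=\chi^2\leq C(\zeta^2+\iota^2/n^2)\leq C's^{-3/2}+C\iota^2/s^2.
\]
As $\iota/s\to0$, the last term is eventually at most $\iota/(4s)$, so
$\iota/s^{1/4}$ is bounded for large $s$. Inserting this shows that $\dot\iota$
is integrable. Hence $\eta$ has a positive limit, and \eqref{eq:frozen} follows.
\end{proof}

\begin{proof}[Proof in setting (B)]
Take $s_0:=4\rho^{-2}$. In this proof, constants may depend on $s_0$, and limits
are in probability as $(\omega,\delta)\to0$. Clearly
$\sup_{s\leq s_0}|\xi_s|\to0$.

Up to $\tau_K$, the vector $c$ is a Lipschitz function of $(\xi,M)$, uniformly
in $\delta$, and $c=\beta_0/\delta+O(1)$. Let $\bar c_s$ be the average of $c$
over $[0,s]$. Then $\Gamma_s=s\bar c_s\bar c_s^\intercal+\Gamma'_s$, where
$\Gamma'_s=\int_0^s(c_{s'}-\bar c_s)(c_{s'}-\bar c_s)^\intercal\rd s'$ is
nonnegative and bounded for $s\leq s_0\wedge\tau_K$. The Sherman--Morrison
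formula gives
\[
  |P_s\bar c_s|\leq\frac{C|\bar c_s|}{1+s|\bar c_s|^2}
  \leq\frac{C\delta}{\delta^2+s}.
\]
Define $F(s):=\int_0^ss'\,\E[h_{s'}^2;\,s'<\tau_K]\,\rd s'$. The process $M$ is
a martingale with $\cD M=M^{(1)}[c]=O(h)$. By It\^o's isometry and Fubini's
theorem,
\[
  \E\bigl[|c_s-\bar c_s|^2;\,s<\tau_K\bigr]\leq CF(s)/s+C\omega^2.
\]
Since $h\leq|P\bar c|+|c-\bar c|$, we obtain
$F'\leq C(\delta^2/(\delta^2+s)+\omega^2+F)$, and therefore
$F(s_0)\leq C(\delta^2\log(1/\delta)+\omega^2)$. With $s_1:=\delta+\omega$, we
have $F(s_0)/s_1\to0$. Doob's inequality, together with \eqref{eq:ville} for
arbitrary $K$, shows that
\[
  \sup_{s_1\leq s\leq s_0}|c_s-c_{s_1}|\to0.
\]

Consequently $c_{s_0}-\bar c_{s_0}\to0$ and $\Gamma'_{s_0}\to0$. It follows that
$\sigma_{s_0}\leq s_0^{-1/2}+o(1)$, that $P_{s_0}c_{s_1}\to0$, and that
$P_{s_0}$ converges to the orthogonal projection $\Pi$ onto $\beta_0^\perp$.
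Splitting the integral at $s_1$ gives
$\int_0^{s_0}c\,\rd\tilde W=c_{s_1}\tilde W_{s_0}+o(1)$. Hence
\[
  P_{s_0}\Upsilon_{s_0}=\theta-P_{s_0}\theta+P_{s_0}\int_0^{s_0}c\,\rd\tilde W
  \to\theta-\Pi\theta.
\]
By \eqref{eq:gauss}, $\pi_{s_0}$ converges weakly to the normalization of
$\Lambda\,\cN(\theta-\Pi\theta,\Pi)$. This measure is almost surely nonzero, and
its normalization is the conditional law of $\theta$ given $\beta_0\cdot\theta$.
Moreover, $b_u\to\beta_u$, and $\Phi'\psi_\delta(x)\to\gamma\cdot x$ uniformly
on the support of $\nu$ by Definition~\ref{def:feedback}. So $a_{s_0}\to a_*$,
and any $\alpha,p_0>0$ with $\P(|a_*|>3\alpha)>p_0$ will do.
\end{proof}

\subsection{Persistence on a macroscopic time interval}

The next proposition is the main step. The additive noise $e$ in the equation
for $z$ could create a large local time at zero, so we first remove it by
shifting $z$. The remaining errors are then charged to a clock whose total mass
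is bounded by \eqref{eq:clock}. This bound does not depend on when, or how
quickly, the other directions of the parameter are learned.

\begin{proposition}\label{prop:lock}
There are $p_1>0$ and $K>1$ with the following property. Let $\rho>0$ be
sufficiently small and put $t_1:=\rho\delta/(2+2\sup|f|)$. For small parameters,
with probability at least $p_1$,
\[
  s\leq\tau_K,\qquad|a_s|\geq\alpha,\qquad\sigma_s\leq\sqrt\rho,\qquad
  |\xi_s|\leq\rho
\]
for all $s$ with $\omega\delta s\in[t_1/2,t_1]$.
\end{proposition}

\begin{proof}
Put $p_1:=\alpha p_0/(8\bar a)$ and $K:=1/p_1$. In this proof, constants do not
depend on $\rho$ or $s_0$. We assume $\omega\leq\rho$, and $\delta\leq\rho$ in
setting (B). By \eqref{eq:ville}, the event
$\Omega_1:=\Omega_0\cap\{s_0<\tau_K\}$ has probability at least $p_0/2$. We work
on $\Omega_1$ and on $[s_0,\tau]$, where
\[
  \tau:=\tau_K\wedge\inf\bigl\{s\geq s_0:|a_s|\leq\alpha\text{ or }
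  \sigma_s\geq\sqrt\rho\text{ or }|\xi_s|\geq\rho\bigr\}\leq\rho/\omega.
\]

\emph{Step 1}: We claim that
\begin{equation}\label{eq:two}
  \sigma\leq C(|z|+\rho),\qquad
  \delta h^2\leq C\bigl(h|z|+\rho h^2+\rho^{-1}s^{-2}\bigr).
\end{equation}
In setting (A), we have $s\geq\rho^{-2}$ and $v\cdot x_2=O(1/s)$. So
$|a|\geq\alpha$ implies $|v\cdot x_1|\geq1/C$ and $\eta\geq1/C$. Then
\eqref{eq:plane} gives $h\leq C(|z|+1/s)$ and $\sigma^2\leq C(z^2+1/s)$. Both
claims follow, since $h/s\leq\rho h^2+\rho^{-1}s^{-2}$.

In setting (B), the second claim is immediate. Let $\delta\Delta$ be the change
of the control between the fast times $s_0$ and $s$. Then $\Delta=O(1)$, and
Taylor's formula gives $c_s-c_{s_0}=b_u\Delta+O(\rho)$. As $P$ is decreasing,
\[
  |P_sc_{s_0}|^2\leq c_{s_0}\cdot P_sc_{s_0}\leq\rho^2.
\]
Hence $v_s\cdot c_{s_0}=O(\rho)$ and $z_s=a_s\Delta+O(\rho)$. We conclude that
$|\Delta|\leq C(|z_s|+\rho)$, and so
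$\sigma_s\leq\rho+|c_s-c_{s_0}|\leq C(|z_s|+\rho)$.

\emph{Step 2}: Define
\[
  \zeta:=z+e/a,\qquad w:=(h^6+\omega^2)^{1/2},\qquad N:=(\zeta^2+w^2)^{1/2}.
\]
Then $|z|\leq N+Ch^2$. Lemma~\ref{lem:ito} and $|a|\geq\alpha$ give
\[
  \cD\zeta=a\zeta+O(hN+w),\qquad\cL\zeta=-\sigma^2\zeta+O(\sigma^2h^2+R).
\]
The same lemma shows that $|\cD(h^6)|$ and $\cL(h^6)$ are at most
$C(h^6+h^4\omega)\leq Cw^2$. Since the square root is concave, $|\cD w|\leq Cw$
and $\cL w\leq Cw$. In particular $|w\cD\zeta-\zeta\cD w|\leq CwN$, and
\eqref{eq:norm} yields
\begin{equation}\label{eq:N}
  \cD N=aN+O(hN+w),\qquad\cL N\leq C(w+\sigma^2h^2+R).
\end{equation}
Recall that $h\leq\sigma\leq\sqrt\rho$. For small $\rho$, the first relations in
\eqref{eq:N} and \eqref{eq:two} therefore imply
\begin{equation}\label{eq:absorb}
  N\leq C(|\cD N|+w),\qquad\sigma\leq C(N+\rho).
\end{equation}

\emph{Step 3}: Define a clock $A$ by $A_{s_0}:=0$ and
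\[
  \dot A:=h^2+\omega/\rho+(\rho s)^{-2}.
\]
By \eqref{eq:clock}, $\tau\leq\rho/\omega$ and $s_0\geq\rho^{-2}$, we have
$A_\tau\leq m+2$. Put
\[
  \cE:=h|\cD N|+(N+\rho)\dot A.
\]
By \eqref{eq:absorb}, $\sigma h^2+\omega\leq C\cE$. This bounds $w$, $h^3$ and
$\sigma^2h^2$. Also $h|z|\leq C(h|\cD N|+w+h^3)\leq C\cE$, and then
$\delta h^2\leq C\cE$ by \eqref{eq:two}. Thus $R\leq C\cE$, and
\begin{equation}\label{eq:drifts}
  \cL N\leq C\cE,\qquad|\cL a|\leq C\cE.
\end{equation}
For $S:=(N+\rho)^{1/2}$, It\^o's formula and Young's inequality give
\[
  \cL S\leq C\Bigl(\frac{h|\cD N|}{S}+S\dot A\Bigr)-\frac{(\cD N)^2}{8S^3}
  \leq C_2S\dot A-\frac{(\cD N)^2}{16S^3}.
\]
We have $S\leq C$, and $S_{s_0}\leq C\rho^{1/2}$ because
$N\leq C(\sigma+\omega)$. Apply It\^o's formula to $S\exp(-(C_2+1)A)$. The
stochastic integral has mean zero, as $\tau$ and the integrand are bounded. We
obtain
\begin{equation}\label{eq:lyapunov}
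  \E\Bigl[S_\tau+\int_{s_0}^\tau\bigl(S\dot A+(\cD N)^2\bigr)\rd s;\
  \Omega_1\Bigr]\leq C\rho^{1/2}.
\end{equation}
By the Cauchy--Schwarz inequality and \eqref{eq:clock}, it follows that
$\E[\int_{s_0}^\tau\cE\,\rd s;\Omega_1]\leq C\rho^{1/4}$.

\emph{Step 4}: The process $a$ keeps its sign on $[s_0,\tau]$. By
\eqref{eq:drifts} and Step 3,
\[
  2\alpha\P(\Omega_1)-C\rho^{1/4}\leq\E[|a_\tau|;\Omega_1]
  \leq\alpha\P(\Omega_1)+\bar a\,\P(\Omega_1,\,|a_\tau|>\alpha).
\]
Hence $\P(\Omega_1,|a_\tau|>\alpha)\geq4p_1-C\rho^{1/4}$. If
$\sigma_\tau=\sqrt\rho$, then $S_\tau\geq\rho^{1/4}/C$ by \eqref{eq:absorb}. By
\eqref{eq:lyapunov}, this happens on a part of $\Omega_1$ of probability at most
$C\rho^{1/4}$. The probability that $Q_\tau=1/K$ is at most $p_1$. For small
$\rho$, we are left with
\[
  \P(\Omega_1,\,|\xi_\tau|=\rho)\geq2p_1.
\]
Up to real time $t_1$ we have
$|\xi|\leq\rho/2+(\eps/\delta)\sup_{t\leq t_1}|W_t|$, and the last term tends to
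zero in probability as $\omega\to0$. Also $\omega\delta s_0\leq t_1/2$ for small
$\omega$. So, with probability at least $p_1$, the interval $[s_0,\tau]$ covers
the real times $[t_1/2,t_1]$.
\end{proof}

\subsection{The regret of moment feedbacks}

We can now prove the first main result.

\begin{theorem}\label{th:CE}
Let Assumptions~\ref{as:data} and~\ref{as:informed} hold.
\begin{itemize}
\item[1)] In setting (A), every CE control $u$ satisfies
$\liminf_{\eps\to0}\cR^\eps(u)>0$.
\item[2)] In setting (B), for every moment feedback $u$ there is $C$ such that
\[
  \cR^\eps(u)\geq\delta^3/C\qquad\text{whenever }\delta\leq1/C
  \text{ and }\eps^2\leq\delta^5/C.
\]
\end{itemize}
\end{theorem}

\begin{proof}
Let $\rho$ be small. We claim that, for small parameters, for
$t\in[t_1/2,t_1]$ and on the event of Proposition~\ref{prop:lock},
\begin{equation}\label{eq:ignorance}
  \E\bigl[|u_t-\bar u(t,\lambda)|^2\,\big|\,\cY_t\bigr]\geq\delta^2/C.
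\end{equation}
This gives $\cT(u)\geq p_1t_1\delta^2/C$. As $\rho$ is fixed and
$\eps^2=\omega\delta^5$, both statements then follow from
Lemma~\ref{lem:tracking}.

In setting (B), $|a|\geq\alpha$ implies that $\Phi'\psi_\delta(\theta)$ has
conditional variance at least $1/C$. Since $|\xi|\leq1$, we have
$\Phi'\psi_\delta(\theta)=\gamma\cdot\theta+O(\delta)$ and
$\bar u(t,\lambda)=\bar u(t,\ell_0)+\delta\gamma\cdot\theta+O(\delta^2)$. So
$\bar u(t,\lambda)$ has conditional variance at least $\delta^2/C$, which proves
\eqref{eq:ignorance}.

In setting (A), we use that for all $\ell,\ell'\in\Theta$,
\begin{equation}\label{eq:injective}
  |\ell-\ell'|\leq C\bigl(|\bar u(0,\ell)-\bar u(0,\ell')|
  +|\beta_0(\ell')\cdot(\ell-\ell')|\bigr).
\end{equation}
Near the diagonal, this follows from $\det(\beta_0,\gamma)\neq0$. By
compactness, it remains to show that the right-hand side vanishes only if
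$\ell=\ell'$. Consider $\bar u(0,\cdot)-\bar u(0,\ell')$ on the segment
$\Theta\cap(\ell'+\beta_0(\ell')^\perp)$. At any zero $\ell$ we have
$\beta_0(\ell)=\beta_0(\ell')$, so the derivative along the segment is a fixed
nonzero multiple of $\det(\beta_0,\gamma)(\ell)$. This determinant has constant
sign on $\Theta$, so there is only one zero.

Apply \eqref{eq:injective} with $\ell=\lambda$ and $\ell'=\hat\lambda_t$. We
have $c=\beta_0(\hat\lambda_t)+O(\rho)$,
$u_t=\bar u(0,\hat\lambda_t)+O(\rho)$ and
$\Sigma[c,c]\leq C\sigma^2\leq C\rho$. Therefore
\[
  \alpha\leq|a|\leq C\tr\Sigma
  \leq C\,\E\bigl[|u_t-\bar u(t,\lambda)|^2\,\big|\,\cY_t\bigr]+C\rho,
\]
with $C$ independent of $\rho$. For small $\rho$, this is \eqref{eq:ignorance}.
\end{proof}

\begin{remark}
The theorem says nothing about $m=1$, about priors with discontinuous densities,
or about widely spread priors when $m\geq3$. The proof uses that both the
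control and the observation are scalar.
\end{remark}

\section{The order of the optimal regret}\label{sec:rates}

We return to the original time scale. In this section, $\mu$ dominates a
positive multiple of Lebesgue measure on an open ball $B\subset\Theta$, and it
is otherwise arbitrary. We call a smooth vector field $\vartheta:B\to\R^m$
\emph{relevant} if $\vartheta\cdot\gamma$ has no zero on $B$. We consider three
types of problems.
\begin{itemize}
\item[(I$_q$)] The vectors $b(0,y_0,u)$, $u\in\cU$, span $\R^m$. For every
$\ell\in\Theta$, the vectors $\partial_t^j\beta(0,\ell)$, $0\leq j\leq q$, span
$\R^m$. Some relevant field is orthogonal on $B$ to those with $j<q$. Here
$q\geq0$ is an integer.
\item[(I$_\infty$)] The vectors $b(0,y_0,u)$, $u\in\cU$, span $\R^m$. Some
relevant field is orthogonal on $B$ to $\beta(t,\cdot)$ for all $t$.
\item[(II$_r$)] The function $b=b(y,u)$ does not depend on $t$, and
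$\partial_t\bar y(0,\cdot)$ has no zero on $\Theta$. The vectors
$\partial_y^jb(y_0,u)$, $u\in\cU$, $0\leq j\leq r$, span $\R^m$. Some relevant
field is orthogonal to those with $j<r$. Here $r\geq1$ is an integer.
\end{itemize}
In problems of type I, the parameter can be found at once by probing. In
problems of type II, the state has to move first. The associated time scale
$t_\eps$ and rate $\varrho_\eps$ are as follows.
\[
\begin{array}{c|cccc}
  & (\mathrm I_0) & (\mathrm I_q),\ q\geq1 & (\mathrm I_\infty)
  & (\mathrm{II}_r)\\ \hline
  t_\eps & \eps^2 & \eps^{2/(4q+1)} & T & \eps^{2/(2r+1)}\\
  \varrho_\eps & \eps^2\log(1/\eps) & \eps^{(4q+2)/(4q+1)} & \eps
  & \eps^{2/(2r+1)}
\end{array}
\]
In every case $\eps^2=o(\varrho_\eps)$. Under (I$_q$) with $q\geq1$, we have
$\varrho_\eps=t_\eps^{2q+1}$ and $\varrho_\eps^2=\eps^2t_\eps$. These relations
express a balance. Probing for a time $\varrho_\eps$ leaves a variance
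$\eps^2/\varrho_\eps$, and this is paid for until the optimal trajectory has
supplied the same amount of information, which happens at time $t_\eps$.

\subsection{The lower bound}

\begin{proposition}\label{prop:lower}
For each of the three types and for small $\eps$, every $u\in\cA$ satisfies
$\cT(u)\geq\varrho_\eps/C$, with $C$ independent of $u$.
\end{proposition}

\begin{proof}
After shrinking $B$ and possibly changing the sign of $\vartheta$, we have
$\vartheta\cdot\rD_\ell\bar u\geq1/C$ on $[0,t_0]\times B$ for some $t_0>0$. Let
$\nu$ be a probability density which is the square of a function in
$C_c^\infty(B)$. Let $\tilde\E$ be the expectation obtained by reweighting $\P$
so that $\lambda$ has density $\nu$. Put
\[
  d(t):=\tilde\E|u_t-\bar u(t,\lambda)|^2,\qquad
  D:=\int_0^Td(t)\,\rd t\leq C\,\cT(u).
\]
For each observed path, integration by parts gives
\[
  \int\bigl(u_t-\bar u(t,\ell)\bigr)\dv_\ell(\nu L_t\vartheta)\,\rd\ell
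  =\int\vartheta\cdot\rD_\ell\bar u(t,\ell)\,\nu L_t\,\rd\ell.
\]
Taking $\Q$-expectations, we find for $t\leq t_0$ that
\[
  \tilde\E\Bigl[\bigl(u_t-\bar u(t,\lambda)\bigr)
  \Bigl(\frac{\dv(\nu\vartheta)}{\nu}(\lambda)
  +\frac1\eps\int_0^t\vartheta(\lambda)\cdot b(s,Y_s,u_s)\,\rd W_s\Bigr)\Bigr]
  \geq\frac1C.
\]
The Cauchy--Schwarz inequality now yields the van Trees bound
\begin{equation}\label{eq:vantrees}
  d(t)\geq\frac{\eps^2}{C(\eps^2+G(t))},\qquad
  G(t):=\tilde\E\int_0^t\bigl(\vartheta(\lambda)\cdot b(s,Y_s,u_s)\bigr)^2\rd s.
\end{equation}

Under (I$_0$), we use $G(t)\leq Ct$ and integrate. Under (II$_r$), we have
$|\vartheta\cdot b(y,u)|\leq C|y-y_0|^r$. So
$G(t)\leq C(t^{2r+1}+\eps^{2r})\leq C\eps^2$ for $t\leq t_\eps$, and
$D\geq t_\eps/C$.

In the remaining cases, Gronwall's lemma gives
$\tilde\E\sup_t|Y_t-\bar y(t,\lambda)|^2\leq C(D+\eps^2)$, and hence
\[
  G(t)\leq2\tilde\E\int_0^t\bigl(\vartheta(\lambda)\cdot
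  \beta(s,\lambda)\bigr)^2\rd s+C(D+\eps^2).
\]
Under (I$_\infty$), the first term vanishes, and \eqref{eq:vantrees} gives
$D(D+\eps^2)\geq\eps^2/C$. Under (I$_q$) with $q\geq1$, the first term is at
most $Ct^{2q+1}$. Integrating \eqref{eq:vantrees} over $[0,t_\eps]$ gives
$D(D+\varrho_\eps)\geq\eps^2t_\eps/C=\varrho_\eps^2/C$. In both cases
$D\geq\varrho_\eps/C$.
\end{proof}

\subsection{Controls with probing}

We call an event \emph{negligible} if its probability is $O(\eps^j)$ for every
$j$. The following lemma uses only finitely many increments of the state.

\begin{lemma}\label{lem:estimate}
Let $u\in\cA$, let $I_1,\dots,I_N\subset[0,t]$ be deterministic intervals of
length at least $\Delta$, and let $\bar b_i$ be the average of $b(s,Y_s,u_s)$
over $I_i$. Then, for $t'\geq t$ and $1\leq p<\infty$,
\[
  \|(\hat\lambda_{t'}-\lambda)\cdot\bar b_i\|_p\leq C_p\,\eps/\sqrt\Delta.
\]
Suppose moreover that, for some $\kappa\in(0,1]$ and outside a negligible event,
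$\max_i|x\cdot\bar b_i|\geq\kappa|x|$ for all $x\in\R^m$. Then
$\|\hat\lambda_{t'}-\lambda\|_p\leq C_{p,N}\,\eps/(\kappa\sqrt\Delta)$.
\end{lemma}

\begin{proof}
The variables $\bar b_i$ and $X_i:=|I_i|^{-1}\int_{I_i}(\rd Y-b_0\rd s)$ are
$\cY_t$-measurable, and $X_i-\lambda\cdot\bar b_i$ is centered normal with
variance at most $\eps^2/\Delta$. The $L^p$-error of a conditional expectation
is at most twice that of any other estimator based on the same information. This
gives the first bound. For the second, compare with a measurable minimizer
$\tilde\lambda\in\Theta$ of $\max_i|X_i-\ell\cdot\bar b_i|$. Outside the
negligible event,
$\kappa|\tilde\lambda-\lambda|\leq2\max_i|X_i-\lambda\cdot\bar b_i|$, and on
that event $|\tilde\lambda-\lambda|$ is bounded.
\end{proof}

We also need an elementary fact. Let $\tilde\beta$ be a smooth curve whose
derivatives of orders $0,\dots,q$ at zero span $\R^m$. Split $[t,2t]$, or
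$[0,t]$, into $q+1$ equal intervals, and let $\tilde\beta_i$ be the averages
over them. For small $t$,
\begin{equation}\label{eq:taylor}
  \max_i|x\cdot\tilde\beta_i|\geq t^q|x|/C\qquad\text{for all }x\in\R^m.
\end{equation}
Indeed, the largest absolute average over $q+1$ fixed intervals with disjoint
interiors is a norm on polynomials of degree at most $q$. We apply this to the
rescaled Taylor polynomial of $x\cdot\tilde\beta$, whose remainder is
$O(t^{q+1}|x|)$. The bound is uniform over compact smooth families of such
curves.

\begin{proposition}\label{prop:upper}
For each of the three types and for small $\eps$, there is $u\in\cA$ with
$\cT(u)\leq C\varrho_\eps$ which uses the estimate $\hat\lambda$ at
$O(\log(1/\eps))$ deterministic times only.
\end{proposition}

\begin{proof}
A \emph{block} is an interval $[t,2t)\cap[0,T]$ with $t=2^jt_\eps$, $j\geq0$. On
a block, we play $\bar u(\cdot,\hat\lambda_t)$ unless stated otherwise. The
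resulting controls can be constructed one interval at a time and are admissible.
Below, $t_0>0$ is a small constant, and all bounds are uniform over the blocks.

\emph{Type I.} Choose actions $u^1,\dots,u^m$ such that the vectors
$b(0,y_0,u^i)$ form a basis. Put $\Delta:=t_\eps^{2q+1}$ under (I$_q$) and
$\Delta:=\eps$ under (I$_\infty$). Play these actions for equal durations on
$[0,\Delta)$, and play $\bar u(\cdot,\hat\lambda_\Delta)$ on $[\Delta,t_\eps)$.
By Lemma~\ref{lem:estimate},
\begin{equation}\label{eq:probe}
  \|\hat\lambda_t-\lambda\|_p\leq C_p\,\eps/\sqrt\Delta
  \qquad\text{for }t\geq\Delta.
\end{equation}
Under (I$_\infty$), this already gives $\cT(u)\leq C\eps$.

Under (I$_q$), the bound in \eqref{eq:probe} equals $C_pt_\eps^q$. So
$[0,2t_\eps]$ contributes $O(t_\eps^{2q+1})$ to $\cT(u)$. Consider a block with
$t\leq t_0$, and let $X:=\sup_{s\leq2t}|Y_s-\bar y(s,\hat\lambda_t)|$. Comparing
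both paths with $\bar y(\cdot,\lambda)$, we obtain from Gronwall's lemma
\[
  \|X\|_p\leq C_p\bigl(\Delta+t\,t_\eps^q+\eps\sqrt t\bigr)
  \leq C_p\,t\,t_\eps^q.
\]
If $q\geq1$, this is at most $C_pt_\eps t^q$, so $X\leq t_\eps^{1/2}t^q$ outside
a negligible event. If $q=0$, then $X\leq Ct_0+\sqrt\eps$ outside a negligible
event, because the drift is bounded. On the block,
$b(s,Y_s,u_s)=\beta(s,\hat\lambda_t)+O(X)$. By \eqref{eq:taylor} and
Lemma~\ref{lem:estimate},
\[
  \E|\hat\lambda_{t'}-\lambda|^2\leq C\eps^2t^{-2q-1}
  \qquad\text{for }t'\geq2t.
\]
The next block therefore contributes $O(\eps^2t^{-2q})$, and the blocks starting
after $2t_0$ contribute $O(\eps^2)$ in total. The sum over dyadic $t$ is
$O(\varrho_\eps)$.

\emph{Type II.} Choose $u^1,\dots,u^N$ such that the vectors $b(y_0,u^i)$ span
the same space as $b(y_0,\cU)$, and the vectors $\partial_y^jb(y_0,u^i)$,
$j\leq r$, span $\R^m$. Play these actions for equal durations on $[0,t_\eps)$.
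By the first part of Lemma~\ref{lem:estimate}, for $t\geq t_\eps$,
\begin{equation}\label{eq:velocity}
  \Bigl\|\sup_{u\in\cU}|(\hat\lambda_t-\lambda)\cdot b(y_0,u)|\Bigr\|_p
  \leq C_p\bigl(t_\eps+\eps t_\eps^{-1/2}\bigr)\leq C_pt_\eps.
\end{equation}
In each block with $t\leq t_0$, insert $r+1$ rounds of probing, starting at the
times $t+jt/(r+1)$, $0\leq j\leq r$. A round plays each $u^i$ for a duration
\[
  \Delta_t:=\kappa_0\,\eps\,t^{1/2-r}\leq\kappa_0t,
\]
where $\kappa_0>0$ is a small constant. By \eqref{eq:velocity}, outside a
negligible event and for $s\in[t,2t]$,
\[
  \bigl|Y_s-Y_t-(s-t)\,\partial_t\bar y(0,\hat\lambda_t)\bigr|
  \leq C\bigl(\kappa_0+t_0+o(1)\bigr)t.
\]
So the positions visited in different rounds are at least $t/C$ apart, and all
of them lie within $Ct$ of $y_0$. For $x\in\R^m$, the average of $x\cdot b$ over
a probe with action $u^i$ equals $x\cdot b(y,u^i)$ for some $y$ visited during
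that probe. By Taylor's formula and Lagrange interpolation at $r+1$ separated
points, the largest absolute average is at least
\[
  \frac1C\max_{i\leq N,\ j\leq r}t^j|x\cdot\partial_y^jb(y_0,u^i)|-Ct^{r+1}|x|
  \geq\frac{t^r|x|}{C}.
\]
Lemma~\ref{lem:estimate} gives
$\E|\hat\lambda_{t'}-\lambda|^2\leq C\eps^2/(t^{2r}\Delta_t)\leq C\Delta_t/t$
for $t'\geq2t$. Thus the probes in this block and the estimation error in the
next block each contribute $O(\Delta_t)$. Since $r\geq1$, the sum of the
$\Delta_t$ is $O(t_\eps)$. The interval $[0,2t_\eps]$ contributes $O(t_\eps)$,
and the blocks starting after $2t_0$ contribute $O(\eps)$.
\end{proof}

\subsection{Exact orders and the role of continuous updating}

Combining the two bounds gives the second main result.

\begin{theorem}\label{th:rates}
Let Assumptions~\ref{as:data} and~\ref{as:informed} hold, and let $\mu$ dominate
a positive multiple of Lebesgue measure on the ball $B$. As $\eps\to0$,
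\[
  \cR_*^\eps\asymp
  \begin{cases}
    \eps^2\log(1/\eps) & \text{under }(\mathrm I_0),\\
    \eps^{(4q+2)/(4q+1)} & \text{under }(\mathrm I_q),\ 1\leq q<\infty,\\
    \eps & \text{under }(\mathrm I_\infty),\\
    \eps^{2/(2r+1)} & \text{under }(\mathrm{II}_r),\ r\geq1.
  \end{cases}
\]
These orders are attained by the controls of Proposition~\ref{prop:upper}.
\end{theorem}

\begin{proof}
Since $\eps^2=o(\varrho_\eps)$, this follows from Lemma~\ref{lem:tracking} and
Propositions~\ref{prop:lower} and~\ref{prop:upper}.
\end{proof}

\begin{remark}
Let $m\geq2$ and let $b(0,y_0,\cU)$ span $\R^m$. Suppose that, at $t=0$, the
Wronskian $\det(\beta,\dots,\partial_t^{m-1}\beta)$ has no zero on $\Theta$, and
$\det(\beta,\dots,\partial_t^{m-2}\beta,\gamma)$ has no zero on $B$. Then
(I$_{m-1}$) holds, with a vector of cofactors as the relevant field, and
$\cR_*^\eps\asymp\eps^{(4m-2)/(4m-3)}$. An example is
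$b=(1,u,\dots,u^{m-1})$, $k=(u-t-\ell_2-\ell_m)^2$ and $g=0$, with $\cU$ large
and $\Theta$ a small ball around $\ell_0=0$. With a radial shape $\nu$, this
example is also in setting (B). So the two main theorems apply simultaneously in
every dimension $m\geq2$.
\end{remark}

The same tools show that the failure in Theorem~\ref{th:CE} can be removed
without any probing, by updating less often.

\begin{proposition}\label{prop:once}
Let $\Phi$ define a CE control, and let the vectors
$\partial_t^j\beta(0,\ell_0)$, $0\leq j\leq q$, span $\R^m$ for some
$\ell_0\in\Theta$. Put $t_*:=\eps^{1/(q+1)}$. Let
$u_t:=\Phi(t,Y_t,\hat\lambda_0)$ for $t<t_*$ and
$u_t:=\Phi(t,Y_t,\hat\lambda_{t_*})$ for $t\geq t_*$. If $\mu$ is supported
sufficiently close to $\ell_0$, then $\cR^\eps(u)\leq C\eps^{1/(q+1)}$ for small
$\eps$.
\end{proposition}

\begin{proof}
Without noise and before the update, $b(t,Y_t,u_t)$ is a smooth function of
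$(t,\lambda,\hat\lambda_0)$ for small $t$. It equals $\beta(t,\ell_0)$ when
$\lambda=\hat\lambda_0=\ell_0$, so it satisfies \eqref{eq:taylor} on $[0,t_*]$,
uniformly near $\ell_0$. The noise changes it by $O(\eps\sup|W|)$, which is
$o(t_*^q)$ outside a negligible event. Lemma~\ref{lem:estimate} gives
$\E|\hat\lambda_{t_*}-\lambda|^2\leq C\eps^2t_*^{-2q-1}=Ct_*$. For $t\geq t_*$,
\[
  |u_t-\bar u(t,\lambda)|\leq
  C\bigl(|Y_t-\bar y(t,\lambda)|+|\hat\lambda_{t_*}-\lambda|\bigr).
\]
Gronwall's lemma yields $\cT(u)\leq Ct_*$, and Lemma~\ref{lem:tracking}
concludes the proof.
\end{proof}

\section{Application to a robot in an unknown wind}\label{sec:robot}

We take the robot of \cite[Section 6]{CKM}, with the cost weights used there,
and add an unknown mean wind $\lambda_1$ to the unknown motor efficacy
$\lambda_2$:
\[
  \rd Y_t=(\lambda_1+\lambda_2u_t)\rd t+\eps\,\rd W_t,\qquad
  \cJ^\eps(u)=\E\Bigl[\int_0^12(Y_t^2+u_t^2)\rd t+5Y_1^2\Bigr].
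\]
Let $\Theta\subset(0,\infty)^2$ and $y_0\geq0$. Let $\cU$ contain the values of
all unconstrained noise-free optimal controls in its interior. The CE control
inserts $\hat\lambda_t$ into the linear-quadratic feedback and projects the
result onto $\cU$.

\begin{corollary}
For every prior with a density in $C_c^\infty(\R^2)$ supported in $\Theta$, the
CE control satisfies $\liminf_{\eps\to0}\cR^\eps(u)>0$, whereas
\[
  \cR_*^\eps\asymp\eps^{6/5}\quad\text{if }y_0>0,\qquad
  \cR_*^\eps\asymp\eps^{10/9}\quad\text{if }y_0=0.
\]
\end{corollary}

\begin{proof}
The maximum principle gives $\partial_t\bar u=\ell_2\bar y$ and
$\bar u(1)=-\frac52\ell_2\bar y(1)$. Write $x:=\ell_2$,
$D_1:=\cosh x+\frac52x\sinh x$ and $D_2:=\sinh x+\frac52x\cosh x$. Solving the
linear boundary value problem, we find
\[
  \bar u(0,\ell)=-A_1\ell_1-A_2y_0,\qquad
  A_1:=\frac{D_1-1}{xD_1},\qquad A_2:=\frac{D_2}{D_1}.
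\]
Here $\beta=(1,\bar u)$ and $\beta_u=(0,1)$, so $\det(\beta_0,\beta_u)=1$.
Moreover,
\[
  \det(\beta_0,\gamma)=-(A_1'+A_1^2)\ell_1-(A_2'+A_1A_2)y_0,
\]
where
\[
  A_1'+A_1^2=\frac{xD_1'-D_1+1}{x^2D_1^2},\qquad
  A_2'+A_1A_2=\frac{\frac72-\frac{25}4x^2+(D_1-1)D_2/x}{D_1^2}.
\]
The first quotient is positive because $D_1$ is strictly convex and $D_1(0)=1$.
The second is positive because $D_1-1\geq\frac52x^2$ and $D_2\geq\frac52x$. So
we are in setting (A), and Theorem~\ref{th:CE} applies.

The field $\vartheta:=(-\bar u(0,\cdot),1)$ is relevant, since
$\vartheta\cdot\gamma=\det(\beta_0,\gamma)$, and
$\vartheta\cdot\beta(t,\cdot)=\bar u(t,\cdot)-\bar u(0,\cdot)$. If $y_0>0$, then
$\partial_t\bar u(0,\ell)=\ell_2y_0\neq0$, and (I$_1$) holds. If $y_0=0$, then
$\partial_t\bar u(0,\ell)=0$ and
$\partial_t^2\bar u(0,\ell)=\ell_1\ell_2/D_1\neq0$, and (I$_2$) holds. We
conclude by Theorem~\ref{th:rates}.
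\end{proof}

Two variants show how strongly the order depends on what is unknown. In both,
the prior is uniform on $\Theta$.

First, let the mean wind be known to be zero, as in \cite{CKM}, with $y_0>0$ and
$\Theta\subset(0,\infty)$. Then $\beta_0=-A_2y_0\neq0$, and $\gamma=-A_2'y_0$
has only one positive zero. So (I$_0$) holds and
$\cR_*^\eps\asymp\eps^2\log(1/\eps)$.

Second, add an unknown restoring term $\lambda_3Y_t$ to the drift, cut off
smoothly outside a large interval. Let $y_0=0$, and let $\Theta$ be a small ball
around a point $(\ell_1,\ell_2,0)$ with $\ell_1,\ell_2>0$. At this point the
initial velocity is $\ell_1/D_1\neq0$. For the unconstrained linear problem, the
maximum principle gives
\[
  \bar u(0,\ell)=-\ell_2\Bigl(\int_0^1\exp(\ell_3t)\,\bar y(t,\ell)\,\rd t
  +\tfrac52\exp(\ell_3)\,\bar y(1,\ell)\Bigr).
\]
This is analytic in $\ell_3$ and nonzero at $\ell_3=0$. It tends to zero as
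$\ell_3\to-\infty$, because the optimal cost stays bounded. Hence
$\vartheta=(0,0,1)$ is relevant on some ball in $\Theta$. So (II$_1$) holds and
$\cR_*^\eps\asymp\eps^{2/3}$.

\appendix
\section{Appendix}\label{sec:app}

\subsection{Proof of Lemma~\ref{lem:tracking}}\label{app:tracking}

We argue path by path. Let $y^u$ be the noise-free trajectory with parameter
$\lambda$ and the realized control path $u$. It stays in a fixed compact set.
Let $X^u$ solve
\[
  X^u_t=\int_0^t\partial_yf(s,y^u_s,u_s,\lambda)X^u_s\,\rd s+W_t,
\]
and put
\[
  \Xi(u):=\int_0^T\partial_yk(t,y^u_t,u_t,\lambda)X^u_t\,\rd t
  +\partial_yg(y^u_T,\lambda)X^u_T.
\]
Write $W^*:=\sup_t|W_t|$ and $\bar u:=\bar u(\cdot,\lambda)$. Gronwall's lemma
gives
\[
  |Y-y^u|\leq C\eps W^*,\qquad|Y-y^u-\eps X^u|\leq C\eps^2(W^*)^2,
\]
and also $|\Xi(u)-\Xi(\bar u)|\leq CW^*\|u-\bar u\|_{L^2[0,T]}$. So the realized
cost equals $J_\lambda(u)+\eps\Xi(u)$, up to an error bounded by $\eps^2$ times
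a fixed polynomial in $W^*$. Given $\lambda$, the variable $\Xi(\bar u)$ is
linear in $W$, so it has mean zero. Therefore
\[
  |\cJ^\eps(u)-\E J_\lambda(u)|\leq C\eps\,\cT(u)^{1/2}+C\eps^2.
\]
Along the segment from $\bar u$ to $u$, the first derivative of $J_\lambda$
vanishes at the interior minimizer $\bar u$, and the second derivative is
bounded by $C\|u-\bar u\|^2_{L^2[0,T]}$. With Assumption~\ref{as:informed} and
Young's inequality, we get
\[
  \cT(u)/C-C\eps^2\leq\cJ^\eps(u)-\E J_\lambda(\bar u)\leq C\,\cT(u)+C\eps^2.
\]
Since $\bar u\in\cA^{pre}$ and $\cT(\bar u)=0$, the infimum of $\cJ^\eps$ over
$\cA^{pre}$ is $\E J_\lambda(\bar u)+O(\eps^2)$. The lemma follows.\qed

\subsection{Proof of Lemma~\ref{lem:ito}}\label{app:ito}

In both settings, $h\leq\sigma\leq C$ and $\eta\leq m$. We use
Lemma~\ref{lem:cumulants} and the bound $|Px|\leq\eta|x|$ throughout. They give
\[
  v\cdot x=O(|Px|),\qquad H[x,x']=O(|Px||Px'|),
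\]
as well as $\Sigma[c,c]=\sigma^2+O(h^2)$ and $\Sigma[c,x]=O(h|x|)$. In
particular, the bounds on $z$, $e$ and $a$ hold.

For a bounded function $F$, the filter equation implies
\[
  \rd\log\pi(\exp F)=X\rd V-\tfrac12X^2\rd s,\qquad
  X:=\frac{\Cov_\pi(\exp F,c\cdot\theta)}{\pi(\exp F)}.
\]
Expanding both sides in powers of $F$ gives the dynamics of the cumulants. For
fixed $x$, we obtain $\cD M=M^{(1)}[c]$, $\cL M=0$,
$\cD M^{(j)}=M^{(j+1)}[c,\cdot\,]$, and
\begin{align*}
  \cL M^{(1)}[x]&=-M^{(1)}[c]\,\Sigma[c,x],\\
  \cL M^{(2)}[x,x]&=-2M^{(2)}[c,x]\,\Sigma[c,x]-M^{(1)}[c]\,\Sigma^{(3)}[c,x,x].
\end{align*}

Let $\Psi$ be a smooth function of $(t,Y,\psi(\ell_0)+\delta M)$, with
derivative $\Psi'$ in the last argument. Since $\cD\xi$ and $\cL\xi$ are
$O(\omega)$, It\^o's formula gives
\[
  \cD\Psi=\delta\bigl(\Psi'M^{(1)}[c]+O(\omega)\bigr),\qquad
  \cL\Psi=\delta\,O(\delta h^2+\omega).
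\]
This applies to $\Phi'$, $\Phi''$, $b_u$ and $\delta c$. Because the control is
scalar, the last case reads
\begin{equation}\label{eq:c}
  \cD c=b_uz+O(\omega),\qquad\cL c=O(\delta h^2+\omega).
\end{equation}
By the product rule, the tensors $v$ and $H$ satisfy
\begin{align*}
  (\cD v)\cdot x&=H[c,x]+O(\omega|Px|),\\
  (\cL v)\cdot x&=-z\,\Sigma[c,x]+O\bigl((\delta h^2+\omega)|Px|\bigr),\\
  (\cD H)[x,x']&=O\bigl((h+\omega)|Px||Px'|\bigr),\\
  (\cL H)[c,c]&=O(\sigma^2h^2+\omega).
\end{align*}

For $z=v\cdot c$, we have
\[
  \cD z=(\cD v)\cdot c+v\cdot\cD c=e+az+O((h+\eta)\omega).
\]
The three terms of $\cL z=(\cL v)\cdot c+v\cdot\cL c+\cD v\cdot\cD c$ are,
respectively, $-\sigma^2z+O(hR)$, $O(\eta R)$ and $O(\eta R)$.

For $a=v\cdot b_u$, we have $\cD a=O(h+\omega)$. The drift $\cL a$ equals
$-z\,\Sigma[c,b_u]+O(\delta h^2+\omega)$, which is $O(R)$.

For $e=H[c,c]$, the stated bounds follow from \eqref{eq:c} and
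\begin{align*}
  \cD e&=(\cD H)[c,c]+2H[c,\cD c],\\
  \cL e&=(\cL H)[c,c]+2H[c,\cL c]+H[\cD c,\cD c]+2(\cD H)[c,\cD c].
\end{align*}

Finally, $\cD(Pc)=P\cD c=O(\eta(h+\omega))$ and
$\cL(Pc)=-\sigma^2Pc+O(\eta(h^2+\omega))$. Applying It\^o's formula to
$h^2=|Pc|^2$ gives the last line of the lemma.\qed

\end{document}
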